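\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\DR}{\ensuremath{\mathrm{Datalog}^r}}
\newcommand{\ind}{\mathrel{\perp}}

\begin{document}
\title{McColm's conjecture holds on classes of finite relational structures closed under substructures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{McColm's conjecture on classes closed under substructures}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine when recursion adds expressive power to first-order logic on a class of finite structures that has a finite relational vocabulary and is closed under substructures. We prove that on such a class every sentence of revised Datalog (equivalently, of LFP) is first-order definable iff every revised Datalog program is bounded, iff the structures can be encoded in trees of bounded height with boundedly many colors. As a corollary, McColm's conjecture, which is false in general, holds for all these classes. The same condition characterizes the collapse of monadic second-order logic to first-order logic on these classes, which was known for graphs.
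\end{abstract}

\section{Introduction}
Recursion is what Datalog and least fixpoint logic (LFP) add to first-order logic (FO), and a basic question of database theory is when it can be removed. A program is bounded on a class of structures if it reaches its fixpoint within a fixed number of stages on all of them, and then it defines a first-order query. Ajtai and Gurevich proved the converse for positive Datalog on the class of all finite structures, and showed that it fails when negated atoms are allowed~\cite{ajtai}. Feng~\cite{feng} studied revised Datalog (\DR), which admits universally quantified intensional atoms in rule bodies and is as expressive as LFP. That paper relates first-order definability to boundedness for \DR, and uses Lindell's invariant relations on trees~\cite{lindell} to construct a PTIME problem that is closed under substructures and not definable in \DR. Here we impose closure under substructures on the class of inputs, and ask on which such classes recursion is needed at all. The answer is given by invariant relations on trees of bounded height.

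For arbitrary classes the question goes back to McColm~\cite{mccolm}. He conjectured that LFP collapses to FO on a class of finite structures only if every positive first-order induction is bounded on it. Kolaitis and Vardi proved the weaker statement in which LFP is replaced by finite-variable infinitary logic~\cite{kv}. Gurevich, Immerman and Shelah refuted the conjecture itself~\cite{gis}. Its restriction to ordered structures is tied to open problems in complexity theory~\cite{dlw}. Bhaskar and Kruckman verified it for classes whose limit theory is model-theoretically tame~\cite{bk}. A class that is closed under substructures need not be tame.

A parallel line of research concerns monadic second-order logic (MSO) on graphs. Elberfeld, Grohe and Tantau showed that MSO collapses to FO on a subgraph-closed class iff the class has bounded tree-depth, and asked about classes closed under induced subgraphs~\cite{egt}. Gajarsk\'y and Hlin\v{e}n\'y proved the collapse for bounded shrub-depth and conjectured the converse~\cite{gh}. Ossona de Mendez, Pilipczuk and Siebertz transduced paths in graph classes of unbounded shrub-depth~\cite{ops}, and M\"ahlmann proved the conjecture by interpreting all paths in every such class that is closed under induced subgraphs~\cite{maehlmann}. These results rest on the structure theory of graphs.

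We settle both collapse questions for every finite relational vocabulary. Let $\K$ be a class of finite structures over such a vocabulary that is closed under substructures. The main result of the paper (Theorem~\ref{thm-main}) says that the following are equivalent:
\begin{itemize}
\item every LFP sentence is first-order definable on $\K$;
\item every MSO sentence is first-order definable on $\K$;
\item every \DR{} program, and every positive first-order induction, is bounded on $\K$;
\item $\K$ has bounded shrub-depth.
\end{itemize}
The last condition means that the elements of each member are the leaves of a tree of bounded height, colored with boundedly many colors, and that all relations are determined by the colors and by the depths of least common ancestors. In particular, McColm's conjecture holds for $\K$, even if the collapse is assumed only for sentences. We also obtain a gap: either all inductions are bounded on $\K$, or one of them takes at least $|A|^{\epsilon}$ stages, for some $\epsilon>0$, on arbitrarily large $A\in\K$. For graphs, the MSO statement is the theorem of~\cite{gh,maehlmann}, and the LFP statement can be deduced from~\cite{maehlmann}. To our knowledge both are new for general vocabularies, and our proof does not use the graph case.

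The proof has three cases, shown in Fig.~\ref{fig-proof}. If a quantifier-free formula orders long sequences of tuples, then both LFP and MSO are stronger than FO. Otherwise we pass to infinite limits of $\K$ and attach to each elementary substructure a dependency graph, which takes over the role of the Gaifman graph. If these graphs have components of unbounded diameter, we find long paths in members of $\K$. In arity three an edge of such a path may be visible only through a third element, and unboundedly many such elements may be needed. We show that a minimal set of them is first-order definable, and hence so are the paths. If the diameters are bounded, we show that the components are definable and can be nested only finitely often, which yields the trees.

\begin{figure}
\begin{center}
\begin{tikzpicture}[font=\footnotesize,
  box/.style={draw,rounded corners,align=center,minimum height=0.8cm,minimum width=3.1cm}]
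\node[box] (k) at (0,0) {$\K$ closed under\\ substructures};
\node[box] (o) at (4.3,1.2) {Order property};
\node[box] (p) at (4.3,0) {Long paths};
\node[box] (n) at (4.3,-1.2) {Neither};
\node[box] (s) at (8.8,0.6) {LFP and MSO are\\ stronger than FO};
\node[box] (t) at (8.8,-1.2) {Definable trees\\ of bounded height};
\draw[-latex,thick] (k.east) -- (o.west);
\draw[-latex,thick] (k.east) -- (p.west);
\draw[-latex,thick] (k.east) -- (n.west);
\draw[-latex,thick] (o.east) -- (s.west);
\draw[-latex,thick] (p.east) -- (s.west);
\draw[-latex,thick] (n.east) -- (t.west);
\end{tikzpicture}
\end{center}
\caption{\label{fig-proof}The three cases in the proof of Theorem~\ref{thm-main}.}
\end{figure}

Several ideas come from earlier work. Our two obstructions correspond to the flipped half-graphs and flipped unions of paths in~\cite{maehlmann}, where vertices with almost equal neighborhoods are also used to recover the paths. The independence relation is that of local stability theory~\cite{pillay}. Splitting a structure into independent components over a submodel is due to Baldwin and Shelah~\cite{bs}; see~\cite{lachlan} for the $\aleph_0$-categorical case, \cite{bl} for classes closed under substructures, and~\cite{pt} for a combinatorial treatment in higher arity. Our recursive decompositions resemble the Flipper game~\cite{flipper}.

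Section~\ref{sec-pre} fixes the notation. In Section~\ref{sec-main}, we introduce tree models, treat the three cases, and derive the collapse results. Section~\ref{sec-concl} concludes the paper.

\section{Preliminaries}\label{sec-pre}
Let $\tau$ be a finite relational vocabulary, and let $r\geq 2$ bound its arities. Equality is atomic, substructures are induced, and a structure and its domain are denoted by the same letter. Throughout, $\K$ is a class of finite $\tau$-structures that is closed under isomorphisms and substructures. A formula is \textit{first-order definable on} $\K$ if some FO formula is equivalent to it on all members of $\K$.

The \textit{type} of a tuple $\bar a$ over a set $P$ is the set of atomic and negated atomic formulas with parameters from $P$ that $\bar a$ satisfies. Thus types are always quantifier-free. We write $\bar a\equiv_P\bar b$ if $\bar a$ and $\bar b$ have the same type over $P$.

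A \textit{limit} of $\K$ is a structure, possibly infinite, all of whose finite substructures belong to $\K$. The limits are the models of a universal theory, so they are closed under ultraproducts and elementary extensions. We write $N\preceq M$ if $N$ is an elementary substructure of $M$. From classical model theory we use compactness, the L\"owenheim--Skolem theorem, and the fact that an ultraproduct by a nonprincipal ultrafilter on a countable set is $\aleph_1$-saturated~\cite{ck}.

\begin{definition}
A \DR{} program is a finite set of rules $\beta\leftarrow\alpha_1,\dots,\alpha_l$ with atomic heads $\beta$. The symbols in the heads are called intensional. Each $\alpha_i$ is an atom, a negated $\tau$-atom, or a formula $\forall\bar y\,R\bar y\bar z$ with $R$ intensional. A program without formulas of the last kind is a Datalog program.
\end{definition}

A \textit{positive first-order induction} is given by an FO formula $\varphi(X,\bar x)$ that is positive in $X$. Programs and inductions are evaluated in stages, starting from the empty relations. They are \textit{bounded on} $\K$ if there is a number of stages that suffices to reach the fixpoint on every member of $\K$. For LFP, MSO and the games that we use, see~\cite{ef}.

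\begin{proposition}[see \cite{feng}]\label{prop-lfp}
\DR{} and $\mathrm{LFP}$ define the same queries on finite structures.
\end{proposition}

\begin{proposition}[see \cite{egt,makowsky}]\label{prop-comp}
For every finite relational vocabulary and every $q$ there is a $t$ such that the rank-$q$ $\mathrm{MSO}$ theory of a disjoint union is determined by the number of summands with each rank-$q$ $\mathrm{MSO}$ theory, counted up to $t$.
\end{proposition}

Suppose that an FO formula $\gamma(\bar x,\bar y)$ defines an undirected graph on tuples. We write $\delta_\gamma(A)$ for the largest finite distance in this graph on $A$. The next fact is standard.

\begin{lemma}\label{lem-diam}
If membership of $n$ in $W\subseteq\mathbb N$ is decidable in time polynomial in $n$, then some $\mathrm{LFP}$ sentence expresses $\delta_\gamma(A)\in W$.
\end{lemma}
\begin{proof}
The usual induction for reachability adds the pairs at distance $i$ in stage $i+1$. By the stage comparison theorem~\cite{moschovakis}, LFP defines the preorder that compares connected pairs by their distance. Its classes form a linear order of length $\delta_\gamma(A)+1$. By the Immerman--Vardi theorem~\cite{immerman,vardi}, every polynomial time property of this order is LFP-definable. \qed
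\end{proof}

\section{\DR{} on classes closed under substructures}\label{sec-main}
\subsection{Tree models and free partitions}

As in~\cite{feng,lindell}, the \textit{characteristic tuple} of nodes $a_1,\dots,a_k$ of a rooted tree lists the depths of the least common ancestors of $a_i$ and $a_j$ for all $i\leq j$.

\begin{definition}
A $(d,m)$-tree model of a structure $A$ is a rooted tree whose leaves are the elements of $A$, all at depth $d$, together with a coloring of the leaves by $m$ colors, such that membership of a tuple in a relation of $A$ depends only on its characteristic tuple and the colors of its entries. The class $\K$ has bounded shrub-depth if, for some $d$ and $m$, all its members have $(d,m)$-tree models.
\end{definition}

For graphs this is the notion of~\cite{shrub}.

\begin{lemma}\label{lem-bounded}
If $\K$ has bounded shrub-depth, then every \DR{} program and every positive first-order induction is bounded on $\K$.
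\end{lemma}
\begin{proof}
All stages of a given program or induction are definable with a fixed number $k$ of variables~\cite{kv}. Take a $(d,m)$-tree model. The \textit{shape} of a leaf is its color. The shape of an inner node records the number of its children of each shape, counted up to $k$. Call two tuples of at most $k$ leaves similar if they have the same characteristic tuple and their corresponding ancestors, including the leaves themselves, have the same shapes.

Similar tuples satisfy the same atomic formulas. Let $\bar a,\bar b$ be similar and of length less than $k$, and let $a$ be a new leaf. Let $v$ be the lowest ancestor of $a$ that is the root or an ancestor of an entry of $\bar a$, and let $w$ be its child towards $a$. The node corresponding to $v$ has the same shape as $v$, so it has a child with the shape of $w$ that is not above an entry of $\bar b$. Descending from this child along matching shapes, we find $b$ such that $\bar aa$ and $\bar bb$ are similar. Hence similar tuples satisfy the same $k$-variable formulas.

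Every stage is therefore a union of similarity classes. Their number is bounded in terms of $d,m,k$, and so is the number of stages. \qed
\end{proof}

We shall construct tree models from partitions whose classes interact only through finitely many parameters.

\begin{definition}\label{def-free}
Let $P$ be a finite subset of a structure $A$. An equivalence relation $E$ on $A$ is free over $P$ if $\bar a\equiv_P\bar b$ holds whenever
\begin{description}
\item{(i)} $a_iEa_j\Leftrightarrow b_iEb_j$ and $a_iEp\Leftrightarrow b_iEp$ for all $i,j$ and all $p\in P$, and
\item{(ii)} corresponding pieces of $\bar a$ and $\bar b$ have the same type over $P$, where a piece is a maximal subtuple that lies in one $E$-class.
\end{description}
\end{definition}

It suffices to check tuples of length at most $r$. For these tuples, the function that gives the type over $P$ from the data in (i) and (ii) is called the \textit{table} of $E$. If $E$ is free over $P$, then it is free over every finite $P'\supseteq P$. To see this, append an enumeration of $P'$ to both tuples.

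\begin{definition}
Let $\Phi$ be a finite set of FO formulas $\varepsilon(x,y,\bar z)$. A set $S\subseteq A$ is $(\Phi,d)$-decomposable if $|S|\leq 1$, or if $d>0$ and there are $\varepsilon\in\Phi$ and $\bar p$ in $A$ such that
\begin{itemize}
\item $\varepsilon(x,y,\bar p)$ defines an equivalence relation on $A$ that is free over $\bar p$, and
\item $S\cap C$ is $(\Phi,d-1)$-decomposable for each of its classes $C$.
\end{itemize}
It is decomposable if it is $(\Phi,d)$-decomposable for some $\Phi$ and $d$.
\end{definition}

If $S$ is defined by a fixed formula with parameters, then $(\Phi,d)$-decomposability is a first-order property of these parameters. It is preserved when $\Phi$ or $d$ grows and when $S$ shrinks.

\begin{lemma}\label{lem-union}
The union of two decomposable sets is decomposable.
\end{lemma}
\begin{proof}
Apply the decomposition of the first set to the union. Each resulting set consists of a subset of the second set and at most one further point $p$. Split off $p$ by the partition into $\{p\}$ and $A\setminus\{p\}$, which is free over $p$. Then apply the decomposition of the second set. \qed
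\end{proof}

\begin{proposition}\label{prop-decomp}
Suppose that, for some $\Phi$ and $d$, every $A\in\K$ is $(\Phi,d)$-decomposable. Then $\K$ has bounded shrub-depth, and every $\mathrm{MSO}$ sentence is first-order definable on $\K$.
\end{proposition}
\begin{proof}
The nonempty sets in a decomposition of $A$ form a tree with root $A$. We extend all its branches to depth $d$, using the equivalence relation with a single class. For a node $S$, let $\bar p_S$ list the parameters used from the root down to $S$. The relation $E_S$ used at an inner node $S$ is free over $\bar p_S$. Color a leaf $a$ by the type of $a\bar p_{\{a\}}$ together with the following data for each inner node $S$ above it: the length of $\bar p_S$, the table of $E_S$ over $\bar p_S$, and the positions of $\bar p_S$ that are $E_S$-equivalent to $a$. The number of colors is bounded.

For a tuple $\bar a$ of length at most $r$ in a node $S$, the type of $\bar a\bar p_S$ is determined by the depth of $S$, the colors of the entries and the characteristic tuple. This is clear at the leaves. At an inner node, the data in Definition~\ref{def-free}(i) are given by the characteristic tuple and the colors, the types of the pieces are given by induction, and the table is recorded in the colors. At the root we obtain a tree model.

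Now fix $q$. Let $A[S;\bar p]$ be the structure on $S$ that has a relation for each atomic formula with parameters from $\bar p$. We claim that if $S$ is $(\Phi,d)$-decomposable and defined by a fixed formula, then the rank-$q$ MSO theory of $A[S;\bar p]$ is determined by finitely many FO formulas in $\bar p$ and the parameters of $S$. For $S=A$ this finishes the proof.

The claim is clear for $|S|\leq 1$. Otherwise take $\varepsilon$ and $\bar p'$ that start a decomposition of $S$. Form the disjoint union of the nonempty structures $A[S\cap C;\bar p\bar p']$, where each summand also carries the full binary relation and unary marks that tell which parameters lie in $C$. Given the table, $A[S;\bar p]$ is quantifier-free definable in this union. By induction and Proposition~\ref{prop-comp}, the rank-$q$ theory of the union is determined by FO formulas, and so is the table. The suitable choices of $\varepsilon,\bar p'$ are first-order definable and all give the same answer, so we can quantify over them. \qed
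\end{proof}

\subsection{Classes with the order property}

\begin{definition}
A ladder of length $n$ for a formula $\theta(\bar x,\bar y)$ consists of tuples $\bar a_1,\bar b_1,\dots,\bar a_n,\bar b_n$ such that $\theta(\bar a_i,\bar b_j)$ holds iff $i\leq j$. The class $\K$ has the order property if some quantifier-free formula has arbitrarily long ladders in members of $\K$.
\end{definition}

\begin{proposition}\label{prop-order}
If $\K$ has the order property, then some $\mathrm{LFP}$ sentence and some $\mathrm{MSO}$ sentence are not first-order definable on $\K$.
\end{proposition}
\begin{proof}
By Ramsey's theorem and compactness, some limit contains a ladder $(\bar a_i\bar b_i)_{i\in\mathbb Q}$ for a quantifier-free $\theta$ such that the type of any list of its tuples depends only on the order of their indices. Each coordinate is then either constant, or takes at each index a value that occurs at no other index. Treat the constant coordinates as parameters of $\theta$. Number the remaining variables $1,\dots,k$, and let $c_t(i)$ be the entry of $\bar a_i\bar b_i$ that belongs to variable $t$.

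The truth value of $\theta(c_1(i_1),\dots,c_k(i_k))$ depends only on the pattern of the indices, that is, on how the variables are grouped by equal indices and how the groups are ordered. For some pattern, exchanging two neighboring groups changes the value; the ladder itself gives an example. Choose such a pattern and such groups $I,J$ with $|I|+|J|$ minimal. Fix indices for the other variables according to this pattern, and treat the resulting elements as further parameters. Put $\bar u(i)=(c_t(i))_{t\in I}$ and $\bar v(j)=(c_t(j))_{t\in J}$. After negating if necessary, we have a quantifier-free formula $\eta$ with parameters, and an open interval that contains none of the fixed indices, such that for $i\neq j$ in the interval
\[
\eta(\bar u(i),\bar v(j))\ \text{ holds iff }\ i<j .
\]

Choose $\alpha<i_1<j_1<\dots<i_n<j_n<\beta$ in the interval. Let $\bar p$ list the parameters and the entries of $\bar u(\alpha),\bar v(\alpha),\bar u(\beta),\bar v(\beta)$. Let $B_n\in\K$ be the substructure on $\bar p$ and all $\bar u(i_l)$ and $\bar v(j_l)$. Then $|B_n|=e_0+en$ for constants $e_0$ and $e>0$. A winning strategy in the Ehrenfeucht--Fra\"iss\'e game on linear orders of lengths $n$ and $n'$ gives one on $B_n$ and $B_{n'}$. Hence the truth value of every FO sentence on $B_n$ is eventually constant.

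\vskip 2mm\textbf{MSO:} Expand $B_n$ by names for $\bar p$ and by the sets $U_t=\{c_t(i_l)\mid l\leq n\}$ for $t\in I$ and $U_t=\{c_t(j_l)\mid l\leq n\}$ for $t\in J$. A tuple $\bar x\in\prod_{t\in I}U_t$ is one of the $\bar u(i_l)$ iff $\eta(\bar x,\bar v(\alpha))$ and $\eta(\bar x,\bar v(\beta))$ have different values. Indeed, if the indices of $\bar x$ form several groups, we can move $J$ from $\alpha$ to $\beta$ past one group at a time, and by minimality no step changes the value. The tuples $\bar v(j_l)$ are definable in the same way.

Now $\eta$ defines the order of the $\bar u(i_l)$ and the order of the $\bar v(j_l)$, so a fixed FO formula $\lambda$ linearly orders the expansion of $B_n$. An MSO sentence can say that, for some choice of the sets and names, $\lambda$ defines a linear order of the domain whose length is congruent to $e_0$ modulo $2e$. This sentence holds in $B_n$ iff $n$ is even.

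\vskip 2mm\textbf{LFP:} Let $h=2|I|+|J|$. Let $\gamma$ join two tuples of length $|I|+|\bar p|$ if they have the same type over the complement of some set of at most $h$ elements. Then $\bar u(i_l)\bar p$ and $\bar u(i_{l+1})\bar p$ are adjacent, as witnessed by the entries of $\bar u(i_l),\bar v(j_l),\bar u(i_{l+1})$. If $\bar u(i_1)\bar p$ and $\bar u(i_n)\bar p$ are at distance $t$, then they have the same type outside a set of at most $ht$ elements. This set must meet each of the disjoint tuples $\bar v(j_1),\dots,\bar v(j_{n-1})$. Therefore
\begin{equation}\label{eq-order}
(n-1)/h\leq\delta_\gamma(B_n)\leq|B_n|^{|I|+|\bar p|}.
\end{equation}
So $\log\log\delta_\gamma(B_n)=\log\log n+O(1)$. For a large enough constant $L$, the number $\lfloor(\log\log\delta_\gamma(B_n))/L\rfloor$ is even for infinitely many $n$ and odd for infinitely many $n$. Its parity is LFP-definable by Lemma~\ref{lem-diam}. \qed
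\end{proof}

\subsection{Independence and dependency graphs}

In this and the next two subsections we assume that $\K$ does not have the order property. Let $N\preceq M$ be limits of $\K$. The first two lemmas are the basic facts of local stability theory, in the form that we need.

\begin{lemma}\label{lem-generic}
There is a number $s$, depending only on $\K$, with the following property. For every atomic formula $\theta(\bar x,\bar y)$ with parameters from $N$ and all $\bar a,\bar b$ in $M$, there are a truth value $g$ and a set $P\subseteq N$ with $|P|\leq s$ such that
\begin{itemize}
\item $\theta(\bar a',\bar b)$ has value $g$ for all $\bar a'$ in $N$ with $\bar a'\equiv_P\bar a$, and
\item $\theta(\bar a,\bar b')$ has value $g$ for all $\bar b'$ in $N$ with $\bar b'\equiv_P\bar b$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that the tuples have length at most $r$. Choose $n$ such that no atomic or negated atomic formula, with any parameters, has a ladder of length $n$ in a limit. Call a truth value \textit{left-possible} if for each $P\subseteq N$ with $|P|\leq r(n+1)$ it is the value of $\theta(\bar a',\bar b)$ for some $\bar a'\equiv_P\bar a$ in $N$. Define \textit{right-possible} symmetrically. The type of $\bar a$ over any finite subset of $N$ is realized in $N$. So some value is left-possible, and likewise some value is right-possible.

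Suppose that $g$ is left-possible and $g'\neq g$ is right-possible. Choose $\bar a_1,\bar b_1,\dots,\bar a_n,\bar b_n$ in $N$ in this order. Each $\bar a_i$ has the type of $\bar a$ over the parameters and the earlier $\bar b_j$, and gives $\theta(\bar a_i,\bar b)$ the value $g$. Each $\bar b_j$ has the type of $\bar b$ over the parameters and the earlier $\bar a_i$, and gives $\theta(\bar a,\bar b_j)$ the value $g'$. Then $\theta(\bar a_i,\bar b_j)$ has value $g$ iff $i\leq j$, a contradiction.

So one value $g$ is the only possible value on both sides. Let $P$ be the union of two sets that exclude the other value, one for each side. Then $|P|\leq s=2r(n+1)$. \qed
\end{proof}

Since types over finite subsets of $N$ are realized in $N$, either half of the lemma determines $g$, even if $P$ may be any finite subset of $N$. We call $g=g(\theta,\bar a,\bar b)$ the \textit{generic value}. It depends only on the types of $\bar a$ and of $\bar b$ over $N$.

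\begin{definition}
Sets $A,B\subseteq M$ are independent over $N$, written $A\ind B$, if every atomic formula $\theta(\bar x,\bar y)$ with parameters from $N$ has its generic value on all $\bar a$ in $A$ and $\bar b$ in $B$.
\end{definition}

\begin{lemma}\label{lem-ind}
Independence over $N$ has the following properties.
\begin{description}
\item{(a)} $A\ind B$ iff every quantifier-free formula with parameters from $N\cup B$ that is satisfied by a tuple in $A$ is satisfied by a tuple in $N$. In particular, independent subsets of $M\setminus N$ are disjoint.
\item{(b)} It is symmetric and passes to subsets. If $A'\ind B'$ for all $A'\subseteq A$ and $B'\subseteq B$ with $|A'|+|B'|\leq r$, then $A\ind B$.
\item{(c)} If $\bar a\ind\bar b$, $\bar a'\ind\bar b'$, $\bar a\equiv_N\bar a'$ and $\bar b\equiv_N\bar b'$, then $\bar a\bar b\equiv_N\bar a'\bar b'$.
\item{(d)} If $A\ind B\cup C$ and $B\ind C$, then $A\cup B\ind C$.
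\item{(e)} For all $\bar a$ and $B$, some elementary extension of $M$ contains a tuple $\bar a'\equiv_N\bar a$ with $\bar a'\ind B$.
\item{(f)} Whether $\bar a\ind\bar b$ depends only on the type of $\bar a\bar b$ over $N$. For tuples of fixed lengths it is expressed in the pair $(M,N)$ by an $\mathrm{FO}$ formula that depends only on $\K$.
\end{description}
\end{lemma}
\begin{proof}
For (a), suppose that $A\ind B$ and $\varphi(\bar a,\bar b)$ holds. Let $P$ be the union of the sets given by Lemma~\ref{lem-generic} for the atoms of $\varphi$. Every $\bar a'\equiv_P\bar a$ in $N$ satisfies $\varphi(\bar x,\bar b)$. Conversely, given an atom $\theta$ and its set $P$, the stated condition yields $\bar a'\equiv_P\bar a$ in $N$ such that $\theta(\bar a',\bar b)$ and $\theta(\bar a,\bar b)$ agree. So this value is generic.

Items (b) and (c) follow from the definition. For (d), apply (a) twice, first to the entries from $A$ and then to those from $B$. For (e), consider the formulas that give each atom $\theta(\bar x,\bar b)$, for $\bar b$ in $B$, the value $g(\theta,\bar a,\bar b)$. They include the type of $\bar a$ over $N$ and are finitely satisfiable in $N$, so compactness applies. Item (f) holds because the sets $P$ in Lemma~\ref{lem-generic} have size at most $s$. \qed
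\end{proof}

\begin{definition}
A finite set is irreducible over $N$ if it has no partition into two nonempty independent parts. For $X\subseteq M\setminus N$, the dependency graph $\Gamma(X/N)$ has vertex set $X$, and two distinct vertices are adjacent if they lie in an irreducible subset of $X$ of size at most $r$.
\end{definition}

If $X$ is the union of two independent sets, then no edge joins them. The converse also holds.

\begin{lemma}\label{lem-graph}
If $A,B\subseteq X$ are disjoint and no edge of $\Gamma(X/N)$ joins them, then $A\ind B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-ind}(b) we may assume that $|A\cup B|\leq r$, and we use induction on this size. Assume that both sets are nonempty. Then $A\cup B$ is not irreducible, so it has a partition into nonempty sets $S_1\ind S_2$. Put $A_i=A\cap S_i$ and $B_i=B\cap S_i$. By induction $A_i\ind B_i$. From $S_2\ind B_1\cup A_1$ and $B_1\ind A_1$, Lemma~\ref{lem-ind}(d) and symmetry give $A_1\ind A_2\cup B$. In the same way $A_2\ind A_1\cup B$, and so $A_2\ind B$. One more application of (d) gives $A\ind B$. \qed
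\end{proof}

\begin{definition}
The class $\K$ has long paths if the graphs $\Gamma(X/N)$, for all limits $N\preceq M$ and all $X\subseteq M\setminus N$, contain pairs of vertices at arbitrarily large finite distances.
\end{definition}

\subsection{Classes with long paths}

Assume that $\K$ has long paths, and let $n>2r+1$. We construct two members $H_1,H_2$ of $\K$ that FO cannot distinguish for large $n$, while LFP and MSO can.

Take a shortest path $v_0,\dots,v_n$ in some dependency graph over some $N$, and irreducible sets $e_i\supseteq\{v_{i-1},v_i\}$ of size at most $r$ that witness its edges. Put $X[i,j]=e_i\cup\dots\cup e_j$ and
\[
X=X[1,n],\qquad X_L=X[1,n-1],\qquad X_R=X[2,n],\qquad X_C=X[2,n-1].
\]
Passing to a subset does not shorten distances in a dependency graph. This gives three facts.
\begin{itemize}
\item If $x\in e_i$ and $y\in e_j$ are equal or adjacent in $\Gamma(X/N)$, then $|i-j|\leq 2$. So closed neighborhoods have at most $5r$ vertices.
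\item $\Gamma(X[i,j]/N)$ is connected and has diameter exactly $j-i+1$.
\item $v_n\notin X_L$ and $v_0\notin X_R$. So $|X|-|X_L|$ and $|X|-|X_R|$ lie between $1$ and $r$.
\end{itemize}
The \textit{position} of $x\in X$ is the least $i$ with $x\in e_i$.

By Lemma~\ref{lem-ind}(e), an elementary extension contains copies $X^1,X^2,\dots$ of $X$, each with the type of $X$ over $N$ and independent of the union of the earlier ones. By (d), any union of copies is independent of the union of the others. By (c), every permutation of the copies preserves types over $N$. Let $\Omega$ be the union of all copies. Then $\Gamma(\Omega/N)$ is a disjoint union of copies of $\Gamma(X/N)$. Unless stated otherwise, distances below refer to this graph.

Put $b=(5r)^r$ and $K=2r(b+2)$. Let $Y_0$ consist of $K$ copies of $X_L$ and $K$ copies of $X_R$, one inside each of $X^3,\dots,X^{2K+2}$, and let
\[
Y_1=X^1\cup X_C^2\cup Y_0,\qquad Y_2=X_L^1\cup X_R^2\cup Y_0 .
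\]

It remains to choose parameters from $N$. For $Q\subseteq N$, the \textit{$Q$-profile} of a tuple $\bar u$ in $\Omega$ is the following function. To the type over $N$ of a possibly empty tuple of at most $r$ elements of $\Omega$, it assigns the type of $\bar u\bar z$ over $Q$, where $\bar z$ is a realization with $\bar z\ind\bar u$. By Lemma~\ref{lem-ind}(c), the profile is well defined and depends only on the type of $\bar u$ over $N$. The tuples of length at most $r$ in $\Omega$ have finitely many types over $N$. So there is a finite $P\subseteq N$ such that the $P$-profile of such a tuple determines its type over $N$. We take an inclusion-minimal such $P$, and let $H_i\in\K$ be the substructure on $P\cup Y_i$.

\begin{lemma}\label{lem-game}
If $n>3\cdot 2^q$, then $H_1$ and $H_2$ satisfy the same $\mathrm{FO}$ sentences of quantifier rank $q$.
\end{lemma}
\begin{proof}
Let $\pi$ exchange the copies $X^1$ and $X^2$. The sets $Y_1$ and $Y_2$ have the same elements of position less than $n$, and $\pi$ matches their elements of position greater than $1$.

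Duplicator maintains numbers $\alpha<\beta$, initially $1$ and $n$, such that no chosen element has its position strictly between them. She answers by the identity on $P$ and on positions at most $\alpha$, and by $\pi$ on positions at least $\beta$. If Spoiler plays in between, she first moves the nearer of $\alpha,\beta$ to the new position. After $q$ rounds $\beta-\alpha\geq 3$. By Lemma~\ref{lem-graph}, the chosen elements on the left are independent of those on the right, in both structures. By Lemma~\ref{lem-ind}(c), her answers form a partial isomorphism. \qed
\end{proof}

The size of $P$ and the number of types may grow with $n$. Nevertheless the dependency graph is definable without parameters.

\begin{lemma}\label{lem-define}
There are $\mathrm{FO}$ formulas, depending only on $\tau$ and $r$, that define $Y_i$ and the graph $\Gamma(Y_i/N)$ in $H_i$ for $i=1,2$.
\end{lemma}
\begin{proof}
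Write $H=H_i$ and $Y=Y_i$. All tuples in this proof have length at most $r$. We begin with two observations.
\begin{description}
\item[(1)] The type over $N$ of any tuple $\bar z$ in $\Omega$ is realized in $Y_0$ outside any $K-r$ prescribed copies.
\end{description}
Split $\bar z$ into the components of the subgraph that it induces. By Lemma~\ref{lem-graph}, each is independent of the union of the others. No component contains both position $1$ and position $n$, so each fits into $X_L$ or $X_R$. Place them in distinct copies that are not prescribed, and apply Lemma~\ref{lem-ind}(c).
\begin{description}
\item[(2)] Let $Q\subseteq P$. Tuples $\bar u,\bar v$ in $Y$ have the same $(P\setminus Q)$-profile iff $\bar u\equiv_{H\setminus(Q\cup Z)}\bar v$ for some $Z\subseteq Y$ with $|Z|\leq b$.
\end{description}
If the profiles agree, let $Z$ consist of the elements of $Y$ within distance $1$ of $\bar u\bar v$. Then $|Z|\leq 10r^2\leq b$, and every tuple in $Y\setminus Z$ is independent of $\bar u\bar v$. Conversely, by (1), every type on which the profiles are evaluated is realized in $Y$ in copies that avoid $Z$, $\bar u$ and $\bar v$.

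\vskip 2mm\textbf{Defining $P$:} Call $y\in H$ a \textit{hub} if there are $b+1$ pairs $(\bar u,\bar v)$ of nonempty tuples in $H$, no two pairs sharing an element, such that for each pair some set $Z$ with $|Z|\leq b$ satisfies
\[
\bar u\equiv_{H\setminus(Z\cup\{y\})}\bar v\qquad\text{and}\qquad\bar u\not\equiv_{H\setminus Z}\bar v .
\]
This is a first-order condition. We show that the hubs are exactly the elements of $P$.

Let $y\in P$. By minimality, two types have the same $(P\setminus\{y\})$-profile and different $P$-profiles. By (1) they have $b+1$ disjoint pairs of realizations in $Y$. By (2), applied with $Q=\{y\}$ and with $Q=\emptyset$, these pairs show that $y$ is a hub.

Suppose that $y\in Y$ is a hub. At most $b$ vertices are within distance $r$ of $y$, so one of the pairs $(\bar u,\bar v)$ contains none of them. Let $Z$ be its set. Some atomic formula with parameters $\bar z$ in $H\setminus Z$ distinguishes $\bar u$ from $\bar v$, and $y$ must occur in $\bar z$. Let $W$ be the component of $y$ in the subgraph induced by the entries of $\bar z$ in $Y$. Its elements are within distance $r-1$ of $y$. So by Lemma~\ref{lem-graph}, $W$ is independent of all other entries of $\bar z\bar u\bar v$ in $Y$. By (1) we can replace $W$ by a set of the same type in copies that avoid $Z$, $\bar z$, $\bar u$ and $\bar v$. By Lemma~\ref{lem-ind}(c) the formula still distinguishes $\bar u$ from $\bar v$. Its parameters now lie outside $Z\cup\{y\}$, a contradiction.

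\vskip 2mm\textbf{Defining the graph:} Since $Y$ is definable, (2) with $Q=\emptyset$ shows that $\equiv_N$ is definable on tuples in $Y$. Let $\bar u,\bar v$ be nonempty tuples in $Y$ of total length at most $r$. We claim that $\bar u\ind\bar v$ iff there are $b+1$ pairwise disjoint tuples $\bar u'$ in $Y$ with $\bar u'\bar v\equiv_N\bar u\bar v$. If $\bar u\ind\bar v$, such tuples exist by (1). If they exist, one of them has no entry within distance $1$ of $\bar v$. It is independent of $\bar v$, and hence so is $\bar u$. Thus independence, irreducibility and $\Gamma(Y/N)$ are definable. \qed
\end{proof}

\begin{proposition}\label{prop-paths}
If $\K$ does not have the order property and has long paths, then some $\mathrm{LFP}$ sentence and some $\mathrm{MSO}$ sentence are not first-order definable on $\K$.
\end{proposition}
\begin{proof}
Let $\gamma$ define the graph of Lemma~\ref{lem-define}. Its components in $Y_2$ are copies of $X_L$ and $X_R$, while $Y_1$ also contains a copy of $X$. So $\delta_\gamma(H_1)=n$ and $\delta_\gamma(H_2)=n-1$. The LFP sentence saying that $\delta_\gamma$ is even distinguishes $H_1$ from $H_2$ for all $n$.

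Fix a residue $\rho$ such that $|X|\equiv\rho\pmod{r+1}$ for infinitely many $n$. For these $n$, the graph on $Y_1$ has a component of size congruent to $\rho$, and the graph on $Y_2$ has none. On graphs of bounded degree this property is expressible in MSO. One guesses a coloring in which distinct vertices at distance at most $2$ have different colors, encodes a rooted spanning tree of the component by giving the color of each parent, and guesses and checks the subtree sizes modulo $r+1$.

By Lemma~\ref{lem-game}, neither sentence is first-order definable on $\K$. \qed
\end{proof}

\subsection{Decomposing the remaining classes}

Now assume that $\K$ does not have long paths, and let $\ell$ bound all finite distances in all dependency graphs. For limits $N\preceq M$ and $c\in M\setminus N$, let $D(c/N)$ be the component of $c$ in $\Gamma((M\setminus N)/N)$. It is the ball of radius $\ell$ around $c$. By Lemma~\ref{lem-ind}(f), a fixed FO formula defines it in the pair $(M,N)$.

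\begin{lemma}\label{lem-local}
For $N\preceq M$ and $c\in M\setminus N$, there is a countable $N_0\preceq N$ such that $D(c/N_0)$ is disjoint from $N$. Moreover, $D(c/N_1)\subseteq D(c/N_0)$ whenever $N_0\preceq N_1\preceq N$.
\end{lemma}
\begin{proof}
By the L\"owenheim--Skolem construction, choose a countable $N_0\preceq N$ such that every FO formula with parameters from $N_0\cup\{c\}$ that is satisfied in $M$ by an element of $N$ is satisfied by an element of $N_0$. Suppose that some $a\in N$ lies in $D(c/N_0)$. Then there is a finite tuple $\bar w$ in $M\setminus N_0$ that contains $a$ and $c$ and for which $\Gamma(\bar w/N_0)$ is connected. We chain copies of $\bar w$ into a long path.

By the choice of $N_0$, there is an ultrafilter $U$ on $N_0$ that contains $\{x\in N_0\mid M\models\varphi(x,c)\}$ whenever $\varphi$ is an FO formula over $N_0$ with $M\models\varphi(a,c)$. Similarly, there is an ultrafilter $V$ on $N_0$ that contains $\{y\in N_0\mid M\models\psi(y)\}$ whenever $\psi$ is over $N_0$ and $M\models\psi(c)$. Both are nonprincipal, and
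\begin{equation}\label{eq-ultra}
M\models\varphi(a,c)\quad\text{iff}\quad\text{for $U$-most $x$, for $V$-most $y$, }N_0\models\varphi(x,y).
\end{equation}
Let $W$ be an ultrafilter on $T=N_0\times N_0$ with projections $U$ and $V$. Let $W^n$ be the ultrafilter on $T^n$ given by ``for $W$-most $t_1$, \dots, for $W$-most $t_n$'', and let $M_n\succeq N_0$ be the ultrapower of $N_0$ by $W^n$. Write $t_i=(x_i,y_i)$, and let $a_i,c_i\in M_n$ be represented by the functions $x_i,y_i$.

By (\ref{eq-ultra}), the pair $(a_1,c_2)$ satisfies the same FO formulas over $N_0$ as $(a,c)$. Since $M_2$ is $\aleph_1$-saturated, some function $f(t_1,t_2)$ represents a tuple $\bar w'$ with $\bar w'a_1c_2\equiv_{N_0}\bar wac$. For $i<j\leq n$, let $\bar w_{ij}$ in $M_n$ be represented by $f(t_i,t_j)$. Then $\bar w_{ij}$ has the type of $\bar w$ over $N_0$ and contains $a_i$ and $c_j$. Let $X$ be the union of the $\bar w_{ij}$ with $j-i\leq 2$. The tuple $\bar w_{i,i+2}$ shares $a_i$ with $\bar w_{i,i+1}$ and shares $c_{i+2}$ with $\bar w_{i+1,i+2}$. So $\Gamma(X/N_0)$ is connected.

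A tuple represented by functions of $t_1,\dots,t_i$ is independent over $N_0$ of a tuple represented by functions of $t_{i+1},\dots,t_n$. Indeed, a formula that holds of the two tuples still holds when suitable values are fixed for $t_1,\dots,t_i$, so Lemma~\ref{lem-ind}(a) applies. Give each $x\in X$ as its index the least $i$ such that $x$ occurs in $\bar w_{i,i+1}$ or $\bar w_{i,i+2}$. In an irreducible subset of $X$, consecutive indices differ by at most $2$. So the indices of adjacent vertices differ by less than $2r$. The element $a_1$ has index $1$. The element $c_n$ has index at least $n-2$, since it is not independent of itself. For large $n$ their distance exceeds $\ell$, a contradiction.

For the second statement, put $D=D(c/N_0)$. By Lemma~\ref{lem-graph}, $D$ is independent of $M\setminus D$ over $N_0$. Since $N_0\subseteq N_1\subseteq M\setminus D$, Lemma~\ref{lem-ind}(a) shows that the same holds over $N_1$. So no edge of the dependency graph over $N_1$ leaves $D$. \qed
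\end{proof}

\begin{lemma}\label{lem-finite}
The tuples of length at most $r$ in $D(c/N)$ have only finitely many types over $N$.
\end{lemma}
\begin{proof}
Both $D(c/N)$ and $\equiv_N$ are first-order definable in $(M,N)$. If there were infinitely many types, then in some elementary extension $(M',N')$ of this pair the tuples in $D(c/N')$ would have more than $2^{\aleph_0}$ types over $N'$. We have $N'\preceq M'$, so Lemma~\ref{lem-local} gives a countable $N_0\preceq N'$. The set $D(c/N')$ is contained in $D(c/N_0)$, which is independent of $N'$ over $N_0$. By Lemma~\ref{lem-ind}(c), the type over $N'$ of a tuple in this set is determined by its type over $N_0$. There are at most $2^{\aleph_0}$ such types. \qed
\end{proof}

The next lemma removes the predicate for $N$ from the definition of a component.

\begin{lemma}\label{lem-partition}
The set $D=D(c/N)$ is a class of an equivalence relation on $M$ that is first-order definable in $M$ with parameters from a finite set $P\subseteq N$, and is free over $P$.
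\end{lemma}
\begin{proof}
Let $\mathcal T$ contain one tuple from $D$ for each of the finitely many types in Lemma~\ref{lem-finite}. Choose a finite nonempty $P\subseteq N$ with the following properties.
\begin{description}
\item[(1)] Distinct members of $\mathcal T$ have distinct types over $P$.
\item[(2)] If $\bar u,\bar v$ in $D$ have total length at most $r$ and are not independent, then some atomic formula over $P$ has a nongeneric value on them.
\item[(3)] For $\bar a\in\mathcal T$ and atomic $\theta(\bar x,\bar y)$ without parameters, $g(\theta,\bar a,\bar b)$ depends only on the type of $\bar b$ over $P$.
\end{description}
Properties (1) and (2) concern finitely many types. For (3), let $\bar b$ be any tuple in an elementary extension of $M$, and let $P_{\bar b}$ be given by Lemma~\ref{lem-generic}. By the second half of that lemma, all tuples with the type of $\bar b$ over $P_{\bar b}$ have the same generic value. By compactness, finitely many of these finite types cover all tuples, and we put their parameters into $P$. Property (3) then extends to atomic formulas over $P$, whose parameters can be treated as entries of $\bar b$.

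Say that $(\bar u,\bar v)$ \textit{looks independent} if $\bar u\equiv_P\bar a$ for some $\bar a\in\mathcal T$ and every atomic $\theta$ over $P$ has the value $g(\theta,\bar a,\bar v)$ on $(\bar u,\bar v)$. By (3) this is a quantifier-free condition over $P$. By (1) and (3), when it holds, the types of $\bar u$ and $\bar v$ over $P$ determine the type of $\bar u\bar v$ over $P$. It holds whenever $\bar u$ is in $D$ and $\bar v$ is outside $D$. It fails for the pairs in (2).

Join two elements of $M$ if they lie in a set of size at most $r$ that has no partition into nonempty parts $(\bar u,\bar v)$ that looks independent. This graph is definable over $P$. None of its edges leaves $D$, and it contains all dependency edges inside $D$. So $D$ is a component of diameter at most $\ell$.

Call a component $C$ \textit{good} if it has diameter at most $\ell$, is disjoint from $P$, and $(\bar u,\bar v)$ looks independent for all nonempty $\bar u$ in $C$ and $\bar v$ outside $C$ of total length at most $r$. Then $D$ is good. Let the classes of $E$ be the good components and the set of all remaining elements, which contains $P$. The relation $E$ is first-order definable over $P$.

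Let $\bar a,\bar b$ have length at most $r$ and satisfy (i) and (ii) of Definition~\ref{def-free}. We show $\bar a\equiv_P\bar b$ by induction on the number of pieces. For one piece this is (ii). Otherwise some piece $\bar u$ of $\bar a$ lies in a good component, and by (i) so does the corresponding piece $\bar u'$ of $\bar b$. The remaining subtuples satisfy $\bar v\equiv_P\bar v'$ by induction. Both $(\bar u,\bar v)$ and $(\bar u',\bar v')$ look independent, and hence $\bar u\bar v\equiv_P\bar u'\bar v'$. \qed
\end{proof}

\begin{proposition}\label{prop-tame}
If $\K$ has neither the order property nor long paths, then there are $\Phi$ and $d$ such that every $A\in\K$ is $(\Phi,d)$-decomposable.
\end{proposition}
\begin{proof}
Suppose not. Let $\Phi_n$ consist of the first $n$ formulas in some enumeration, and choose $A_n\in\K$ that is not $(\Phi_n,n)$-decomposable. A nonprincipal ultraproduct $M$ of the $A_n$ is an $\aleph_1$-saturated limit that is not decomposable.

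We construct countable $N_0\preceq N_1\preceq\dots\preceq M$, sets $M=S_0\supseteq S_1\supseteq\dots$ and elements $c_i\in S_i$, such that $S_i$ is definable over $N_i$ and not decomposable. Let $N_0$ be arbitrary, and suppose that $N_i$ and $S_i$ are given. There are countably many decomposable sets that are definable over $N_i$, and by Lemma~\ref{lem-union} no finitely many of them cover $S_i$. By saturation, some $c_i\in S_i$ lies in none of them. In particular $c_i\notin N_i$. Let $E$ be the relation given by Lemma~\ref{lem-partition} for $D(c_i/N_i)$, and put
\[
S_{i+1}=S_i\cap D(c_i/N_i).
\]

Assume that $S_{i+1}$ is $(\Phi,d)$-decomposable. Consider the set of all $x\in S_i$ whose $E$-class meets $S_i$ in a $(\Phi,d)$-decomposable set. It is definable over $N_i$ and contains $c_i$. It is also decomposable, by first applying $E$. This contradicts the choice of $c_i$. So $S_{i+1}$ is not decomposable, and we let $N_{i+1}$ contain $N_i$ and $c_i$.

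For all $i<j$ we now have $c_i\in N_j$ and $c_i\in D(c_j/N_i)$. Components are defined by a fixed formula in the pairs, so we can apply compactness with a unary predicate for each member of the chain. We obtain a limit $M'$, a chain $(N'_\alpha)_{\alpha<\omega_1}$ of elementary substructures, and elements $c$ and $c'_\alpha$ such that
\[
c\notin N'_\alpha,\qquad c'_\alpha\in D(c/N'_\alpha),\qquad c'_\alpha\in N'_\beta\quad\text{for all }\alpha<\beta<\omega_1 .
\]
Let $N'\preceq M'$ be the union of the chain. Lemma~\ref{lem-local} gives a countable $N^*\preceq N'$ such that $D(c/N^*)$ is disjoint from $N'$. Being countable, $N^*$ is contained in some $N'_\alpha$. Then $c'_\alpha\in D(c/N'_\alpha)\subseteq D(c/N^*)$, although $c'_\alpha\in N'$. This is a contradiction. \qed
\end{proof}

\subsection{Collapse results for \DR}

\begin{theorem}\label{thm-main}
Let $\K$ be a class of finite structures over a finite relational vocabulary that is closed under isomorphisms and substructures. The following are equivalent.
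\begin{description}
\item{(1)} $\K$ has bounded shrub-depth.
\item{(2)} Every \DR{} program is bounded on $\K$.
\item{(3)} Every positive first-order induction is bounded on $\K$.
\item{(4)} Every $\mathrm{LFP}$ formula is first-order definable on $\K$.
\item{(5)} Every $\mathrm{LFP}$ sentence is first-order definable on $\K$.
\item{(6)} Every $\mathrm{MSO}$ sentence is first-order definable on $\K$.
\end{description}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-bounded}, (1) implies (2) and (3). Each fixed stage of a program or induction is first-order definable. So (2) implies (4) by Proposition~\ref{prop-lfp}, and (3) implies (4) by eliminating fixpoint operators. Clearly (4) implies (5).

If (5) or (6) holds, then by Propositions~\ref{prop-order} and~\ref{prop-paths}, $\K$ has neither the order property nor long paths. By Propositions~\ref{prop-tame} and~\ref{prop-decomp}, both (1) and (6) follow. \qed
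\end{proof}

In the corollaries, $\K$ is as in the theorem. The first one is the implication from (4) to (3).

\begin{corollary}
McColm's conjecture holds for $\K$.
\end{corollary}

On perfect binary trees, inductions can be unbounded but take only polylogarithmically many stages, since there are few characteristic tuples~\cite{lindell}. Closure under substructures excludes this behavior.

\begin{corollary}
Either every positive first-order induction is bounded on $\K$, or there are such an induction and an $\epsilon>0$ such that it takes at least $|A|^\epsilon$ stages on arbitrarily large $A\in\K$.
\end{corollary}
\begin{proof}
If some induction is unbounded, then $\K$ has the order property or long paths. Consider the reachability induction for the corresponding formula $\gamma$. In the first case the claim follows from (\ref{eq-order}) and $|B_n|=O(n)$. In the second case $\delta_\gamma(H_1)=n$ and $|Y_1|=O(n)$. The tuples of length at most $r$ in $\Omega$ have $O(n^r)$ types. Each element of $P$ is needed to separate the profiles of some pair of types, and a pair needs at most $r$ elements. So $|H_1|=O(n^{2r})$. \qed
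\end{proof}

On the classes of the theorem, the separation of LFP from PTIME on extension-closed problems in~\cite{feng} disappears. The argument is the one used for graphs in~\cite{shrub}.

\begin{corollary}
If every $\mathrm{LFP}$ sentence is first-order definable on $\K$, then every subclass of $\K$ that is closed under isomorphisms and under extensions within $\K$ is defined on $\K$ by an existential $\mathrm{FO}$ sentence.
\end{corollary}
\begin{proof}
The members of $\K$ have $(d,m)$-tree models. There are finitely many ways in which the relations can depend on colors and characteristic tuples. By $d$ applications of Higman's lemma~\cite{higman}, the colored trees are well-quasi-ordered by embeddings that preserve the root, the parent relation and the colors. So $\K$ is well-quasi-ordered by embeddings, and the subclass has finitely many minimal members up to isomorphism. \qed
\end{proof}

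\begin{remark}
\DR{} cannot be replaced by Datalog in Theorem~\ref{thm-main}(2). The class of finite linear orders has the order property, so it fails the conditions of the theorem. But every Datalog program is bounded on it. Its stages are preserved under extensions, and linear orders with a tuple of fixed length are well-quasi-ordered by embeddings. So each fixpoint relation has finitely many minimal instances, and these are all derived by some fixed stage.
\end{remark}

\section{Conclusion}\label{sec-concl}
On an arbitrary class of finite structures, LFP can collapse to FO although some inductions are unbounded. In this paper, we showed that this cannot happen for a class over a finite relational vocabulary that is closed under substructures. On such a class, the collapse of \DR, the collapse of MSO and the boundedness of all programs are each equivalent to the existence of tree models of bounded height with boundedly many colors. Our proof obtains the height and the number of colors by compactness, and it would be useful to have explicit bounds. It also leaves open on which of the remaining classes LFP defines all extension-closed problems in PTIME. Finite linear orders are one such class, and by~\cite{feng} the statement fails on finite structures in general.

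\begin{thebibliography}{99}
\bibitem{ajtai} Ajtai, M., Gurevich, Y.: Datalog vs first-order logic. J. Comput. Syst. Sci. \textbf{49}(3), 562--588 (1994)

\bibitem{bs} Baldwin, J.T., Shelah, S.: Second-order quantifiers and the complexity of theories. Notre Dame J. Formal Logic \textbf{26}(3), 229--303 (1985)

\bibitem{bk} Bhaskar, S., Kruckman, A.: Tameness in least fixed-point logic and McColm's conjecture. Log. Methods Comput. Sci. \textbf{17}(1) (2021)

\bibitem{bl} Braunfeld, S., Laskowski, M.C.: Existential characterizations of monadic NIP. arXiv:2209.05120 (2022)

\bibitem{ck} Chang, C.C., Keisler, H.J.: Model Theory, 3rd edn. North-Holland (1990)

\bibitem{dlw} Dawar, A., Lindell, S., Weinstein, S.: First order logic, fixed point logic and linear order. In: CSL 1995. LNCS, vol. 1092. Springer (1996)

\bibitem{ef} Ebbinghaus, H.D., Flum, J.: Finite Model Theory. Springer (1995)

\bibitem{egt} Elberfeld, M., Grohe, M., Tantau, T.: Where first-order and monadic second-order logic coincide. ACM Trans. Comput. Log. \textbf{17}(4) (2016)

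\bibitem{feng} Feng, S.: The expressive power of revised Datalog on problems with closure properties. arXiv:1403.6611

\bibitem{gh} Gajarsk\'y, J., Hlin\v{e}n\'y, P.: Kernelizing MSO properties of trees of fixed height, and some consequences. Log. Methods Comput. Sci. \textbf{11}(1) (2015)

\bibitem{flipper} Gajarsk\'y, J., M\"ahlmann, N., McCarty, R., Ohlmann, P., Pilipczuk, M., Przybyszewski, W., Siebertz, S., Soko{\l}owski, M., Toru\'nczyk, S.: Flipper games for monadically stable graph classes. In: ICALP (2023)

\bibitem{shrub} Ganian, R., Hlin\v{e}n\'y, P., Ne\v{s}et\v{r}il, J., Obdr\v{z}\'alek, J., Ossona de Mendez, P.: Shrub-depth: capturing height of dense graphs. Log. Methods Comput. Sci. \textbf{15}(1) (2019)

\bibitem{gis} Gurevich, Y., Immerman, N., Shelah, S.: McColm's conjecture. In: LICS, pp. 10--19 (1994)

\bibitem{higman} Higman, G.: Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) \textbf{2}, 326--336 (1952)

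\bibitem{immerman} Immerman, N.: Relational queries computable in polynomial time. Inf. Control \textbf{68}, 86--104 (1986)

\bibitem{kv} Kolaitis, P.G., Vardi, M.Y.: Fixpoint logic vs. infinitary logic in finite-model theory. In: LICS, pp. 46--57 (1992)

\bibitem{lachlan} Lachlan, A.H.: $\aleph_0$-categorical tree-decomposable structures. J. Symb. Log. \textbf{57}(2), 501--514 (1992)

\bibitem{lindell} Lindell, S.: An analysis of fixed-point queries on binary trees. Theor. Comput. Sci. \textbf{85}(1), 75--95 (1991)

\bibitem{maehlmann} M\"ahlmann, N.: Forbidden induced subgraphs for bounded shrub-depth and the expressive power of MSO. In: ICALP (2025)

\bibitem{makowsky} Makowsky, J.A.: Algorithmic uses of the Feferman--Vaught theorem. Ann. Pure Appl. Log. \textbf{126}, 159--213 (2004)

\bibitem{mccolm} McColm, G.L.: When is arithmetic possible? Ann. Pure Appl. Log. \textbf{50}(1), 29--51 (1990)

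\bibitem{moschovakis} Moschovakis, Y.N.: Elementary Induction on Abstract Structures. North-Holland (1974)

\bibitem{ops} Ossona de Mendez, P., Pilipczuk, M., Siebertz, S.: Transducing paths in graph classes with unbounded shrubdepth. Eur. J. Comb. \textbf{123} (2025)

\bibitem{pillay} Pillay, A.: Geometric Stability Theory. Oxford University Press (1996)

\bibitem{pt} Przybyszewski, W., Toru\'nczyk, S.: Flipping and forking. In: LICS (2025)

\bibitem{vardi} Vardi, M.Y.: The complexity of relational query languages. In: STOC, pp. 137--146 (1982)
\end{thebibliography}

\end{document}
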